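\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\voc}{\mathsf{voc}^{\pm}}
\newcommand{\seq}{\Rightarrow}
\newcommand{\half}{\tfrac12}
\newcommand{\nh}{\mathsf{nh}}

\title{Craig-Lyndon Interpolation for the Logic of Here and There\\
by Applying Maehara's Method Twice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Craig-Lyndon interpolation for the propositional
logic of here and there (HT), or G\"odel's $G_3$. The interpolant is extracted
from a proof in Mints' cut-free sequent system, supplemented with rules for the
truth value constants. The extraction is Maehara's method for classical logic
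with one change: where that method negates a formula $E$, we write $E \to X$,
for a parameter formula $X$. If $H(X)$ denotes the extracted formula, then
$H(H(\bot))$ is an interpolant. The argument uses no operator outside HT, no
classical encoding and no normal form. The size of the interpolant is at most
quadratic in the size of the given proof tree.
\end{abstract}

\section{Introduction}

The three-valued \emph{logic of here and there (HT)}, G\"odel's $G_3$, lies
between intuitionistic and classical logic. It matters for answer set
programming because two programs are strongly equivalent exactly when they are
equivalent in HT \cite{lpv}. Our subject is \emph{Craig-Lyndon interpolation}
for propositional HT. Given an entailment $A \models B$, we want a formula $C$
with $A \models C \models B$ in which atoms occur only with polarities that
they have in both $A$ and $B$.

Craig interpolation for HT goes back to Maksimova \cite{maks77}, and Baaz and
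Veith \cite{bv} construct uniform interpolants by substitution. The Lyndon
property is also due to Maksimova \cite{maks82}; see Kurahashi
\cite[Table~2]{kurahashi}, who treats it and its uniform version
model-theoretically, through extensions of the modal logic S4. For
applications one wants to read the interpolant off a given proof. Heuer and
Wernhard \cite{hw} do so for logic programs, by way of an encoding into
classical logic.

The closest earlier work is by Wernhard \cite{w1}, who extracts Craig-Lyndon
interpolants from proofs in a variation of Mints' sequent system \cite{mints}.
Maehara's method meets an obstacle there. If an axiom $p \seq p$ has its
succedent stemming from $A$ and its antecedent from $B$, then no formula
satisfies the usual conditions on its interpolant. Wernhard therefore adds an
operator $\nh$ (``not here'') with its own axioms and rules, rewrites $B$ into
a special form, and proves invariants that exclude the offending axiom. The
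extracted formula lies outside HT. It is put into conjunctive normal form and
strengthened clause by clause, a step justified by transforming further
sequent proofs. The sequel \cite{w2} justifies the strengthening semantically,
in a framework that links HT to classical logic through the logic with $\nh$.

We reprove the main theorem of \cite{w1}, including the construction from a
sequent proof, without this apparatus. We admit the offending axiom and assign
it the formula $p \to X$. Whenever $X$ has the middle truth value, $p \to X$ is
true exactly if $p$ is not, which is the behavior Maehara's method needs. HT
has no constant for the middle value, but the formula extracted with
$X = \bot$ can take its place. It entails $B$, so nothing is lost where it is
true, and it is never false where $A$ is true. A second extraction, with this
formula as $X$, therefore gives the interpolant.

Several ingredients are borrowed. The induction is Maehara's
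\cite{maehara,ts}, and the calculus and its completeness are due to Mints. The
idea of correcting a first approximation, using that HT formulas stay true when
the middle value is raised to truth, is from \cite{hw,w1,w2}. Reading negation
as $E \to X$ is familiar from Friedman's translation \cite{friedman}, and
substituting a formula into itself was studied for intuitionistic logic by
Ruitenburg \cite{ruitenburg}. Our contribution is the parametrized form of
Maehara's method for HT and the observation that applying it twice suffices.
No cited result is assumed in the proof.

We fix the logic (Sect.~\ref{sec-logic}) and recall Mints' system
(Sect.~\ref{sec-rules}). We then define and verify the extraction of $H(X)$
(Sect.~\ref{sec-maehara}), derive the interpolation theorem
(Sect.~\ref{sec-main}), and close with some remarks
(Sect.~\ref{sec-conclusion}).

\section{The Logic}
\label{sec-logic}

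\emph{Formulas} are built from atoms, $\bot$ and $\top$ with $\lnot$, $\land$,
$\lor$ and $\to$. An \emph{assignment} $v$ maps atoms to the truth values
$0 < \half < 1$. It extends to formulas by $v(\bot) = 0$, $v(\top) = 1$,
minimum for $\land$, maximum for $\lor$, and
\[
v(A \to B) =
\begin{cases} 1 & \text{if } v(A) \le v(B),\\ v(B) & \text{otherwise,}\end{cases}
\qquad\quad v(\lnot A) = v(A \to \bot).
\]
We write $A \models B$ if $v(A) \le v(B)$ for all $v$. An assignment is
\emph{two-valued} if it gives no atom, and hence no formula, the value $\half$.
By $v^*$ we denote the two-valued assignment that results from $v$ by raising
$\half$ to $1$ on all atoms.

An occurrence of an atom is \emph{positive} if the total number of negations
and of antecedents of implications that enclose it is even, and
\emph{negative} otherwise. The set $\voc(A)$ contains $\langle +,p\rangle$ for
each atom $p$ that occurs positively in $A$, and $\langle -,p\rangle$ for each
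$p$ that occurs negatively. For a set $V$ of such pairs, $\overline{V}$ is $V$
with all signs reversed. The following facts are well known.

\begin{lem}
\label{lem-total}
For all formulas $A,B$ and all assignments $v$:
\begin{enumerate}
\item[(i)] $v^*(A) = 1$ iff $v(A) \ne 0$.
\item[(ii)] $A \models B$ iff every assignment that gives $A$ the value $1$
  gives $B$ the value $1$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) The map $0 \mapsto 0$, $\half \mapsto 1$, $1 \mapsto 1$ commutes with all
connectives. For $\land$ and $\lor$ this holds because the map is monotone. For
$\to$ and $\lnot$ it holds because an implication has value $0$ iff its
antecedent is nonzero and its consequent is $0$.

(ii) Left to right is clear. Conversely, let $v(A) > v(B)$. Either $v(A) = 1$
and $v(B) \ne 1$, or $v(A) = \half$ and $v(B) = 0$. In the second case
$v^*(A) = 1$ and $v^*(B) \ne 1$ by (i).
\end{proof}

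\section{Axioms and Rules}
\label{sec-rules}

A \emph{sequent} $\Gamma \seq \Delta$ is a pair of finite multisets of
formulas. It is a \emph{unit} if it contains a single formula. We write
$S \circ S'$ for the componentwise union of two sequents. An assignment
\emph{refutes} $\Gamma \seq \Delta$ if it gives the value $1$ to all members of
$\Gamma$ and to no member of $\Delta$. Thus it refutes $S \circ S'$ iff it
refutes both $S$ and $S'$. We define $\voc(\Gamma \seq \Delta)$ as the union of
the sets $\voc(D)$ for $D \in \Gamma$ and $\overline{\voc(D)}$ for
$D \in \Delta$.

We use the propositional part of Mints' system \cite{mints}, with the misprint
corrected that is noted in \cite{os}, and with rules for $\bot$ and $\top$.

\paragraph{Axioms.}
The axioms are $D, \Gamma \seq \Delta, D$ and $D, \lnot D, \Gamma \seq \Delta$.
The \emph{two units} of an axiom are $(D \seq)$ and $(\seq D)$ in the first
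case, and $(D \seq)$ and $(\lnot D \seq)$ in the second.

\paragraph{Rules.}
Each rule has the form
\[
\frac{P_1 \circ S \quad \cdots \quad P_n \circ S}{P \circ S} \qquad (n \ge 0),
\]
where $S$ is any sequent, $P$ is the unit containing the \emph{principal
formula}, and $P_1,\dots,P_n$ are given by Table~\ref{tab-rules}. A
\emph{proof} is a finite tree of rule applications whose leaves are axioms or
conclusions of rules with $n = 0$.

\begin{table}[ht]
\centering
\caption{The sequents $P_1,\dots,P_n$ for each principal formula.}
\label{tab-rules}
\smallskip
$\begin{array}{l@{\qquad}l@{\qquad}l}
\toprule
\text{Principal formula} & \text{In the antecedent} & \text{In the succedent}\\
\midrule
D \land E & (D, E \seq) & (\seq D),\ (\seq E)\\
D \lor E & (D \seq),\ (E \seq) & (\seq D, E)\\
D \to E & (\lnot D \seq),\ (\seq D, \lnot E),\ (E \seq)
        & (D \seq E),\ (\lnot E \seq \lnot D)\\
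\lnot (D \land E) & (\lnot D \seq),\ (\lnot E \seq) & (\seq \lnot D, \lnot E)\\
\lnot (D \lor E) & (\lnot D, \lnot E \seq) & (\seq \lnot D),\ (\seq \lnot E)\\
\lnot (D \to E) & (\lnot E \seq \lnot D) & (\lnot D \seq),\ (\seq \lnot E)\\
\lnot\lnot D & (\seq \lnot D) & (\lnot D \seq)\\
\bot \text{ or } \lnot\top & \text{none } (n = 0) & (\seq)\\
\top \text{ or } \lnot\bot & (\seq) & \text{none } (n = 0)\\
\bottomrule
\end{array}$
\end{table}

The extraction will depend on the system only through the following lemma.

\begin{lem}
\label{lem-local}
\leavevmode
\begin{enumerate}
\item[(i)] If $P,Q$ are the two units of an axiom, then no assignment refutes
  both, and $\voc(P) = \overline{\voc(Q)}$.
\item[(ii)] In each rule, an assignment refutes $P$ iff it refutes some $P_i$,
  and $\voc(P_i) \subseteq \voc(P)$ for all $i$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $d = v(D)$ and $e = v(E)$. The units $(D \seq)$, $(\seq D)$,
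$(\lnot D \seq)$ and $(\seq \lnot D)$ are refuted by $v$ iff $d = 1$, $d < 1$,
$d = 0$ and $d > 0$, respectively. This gives (i). The rules for $\land$,
$\lor$ and their negations then just say when a minimum or maximum is, or is
not, $1$ or $0$. The last three rows of the table are immediate. The four
remaining rules express
\begin{align*}
v(D \to E) = 1 &\quad\text{iff}\quad d = 0, \text{ or } (d < 1 \text{ and } e > 0),
  \text{ or } e = 1,\\
v(D \to E) < 1 &\quad\text{iff}\quad (d = 1 \text{ and } e < 1)
  \text{ or } (e = 0 \text{ and } d > 0),\\
v(D \to E) = 0 &\quad\text{iff}\quad e = 0 \text{ and } d > 0,\\
v(D \to E) > 0 &\quad\text{iff}\quad d = 0 \text{ or } e > 0.
\end{align*}
Finally, if membership in the succedent is counted as a negation, then $D$ and
$E$ have the same polarity in each $P_i$ as in $P$.
\end{proof}

\begin{lem}[Completeness \cite{mints}]
\label{lem-complete}
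If $A \models B$, then $A \seq B$ has a proof.
\end{lem}

\begin{proof}
Apply rules upwards from $A \seq B$ as long as possible. This terminates, since
each step replaces a formula by at most two shorter ones. Suppose some leaf
$\Gamma \seq \Delta$ is neither an axiom nor the conclusion of a rule with
$n = 0$. It contains only atoms and negated atoms. Put $v(p) = 1$ if
$p \in \Gamma$, $v(p) = 0$ if $\lnot p \in \Gamma$, and $v(p) = \half$
otherwise. As the leaf is not an axiom, $v$ is well defined and refutes it. By
Lemma~\ref{lem-local}(ii), $v$ refutes $A \seq B$, contradicting $A \models B$.
\end{proof}

\section{Maehara's Method with a Parameter}
\label{sec-maehara}

The outcome of a single pass through the proof is as follows.

\begin{thm}
\label{thm-param}
From a proof of $A \seq B$ and any formula $X$ one can effectively construct a
formula $H(X)$ such that for all assignments $v$:
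\begin{enumerate}
\item[(a)] If $v(A) = 1$, and $v$ is two-valued or $v(X) \ne 0$, then
  $v(H(X)) = 1$.
\item[(b)] If $v(H(X)) = 1$, then $v(B) = 1$ or $v(X) = 1$.
\item[(c)] $\voc(H(X)) \subseteq (\voc(A) \cap \voc(B)) \cup \voc(X)$.
\end{enumerate}
\end{thm}

\subsection{The Construction}

Split each sequent of the proof as $L \circ R$. At the root, $L = (A \seq)$ and
$R = (\seq B)$. Going upwards through a rule, each $P_i$ replaces $P$ in the
part, $L$ or $R$, that contains $P$, and all other formulas stay in their part.
Now attach a formula $H$ to each node, starting from the leaves:
\begin{center}
\begin{tabular}{ll}
\toprule
Node & $H$\\
\midrule
Axiom with both units in $L$ & $\bot$\\
Axiom with both units in $R$ & $\top$\\
Axiom with unit $(E \seq)$ in $L$ and the other unit in $R$ & $E$\\
Axiom with unit $(\seq E)$ in $L$ and the other unit in $R$ & $E \to X$\\
Rule with $P$ in $L$ & $H_1 \lor \dots \lor H_n$\\
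Rule with $P$ in $R$ & $H_1 \land \dots \land H_n$\\
\bottomrule
\end{tabular}
\end{center}
Here $H_i$ is the formula attached to the $i$-th premise. The empty disjunction
is $\bot$ and the empty conjunction is $\top$. We let $H(X)$ be the formula at
the root.

\subsection{Correctness}

\begin{proof}[Proof of Theorem~\ref{thm-param}]
We show by induction that every node satisfies the following, for all $v$.
\begin{enumerate}
\item[(I1)] If $v$ refutes $L$, and $v$ is two-valued or $v(X) \ne 0$, then
  $v(H) = 1$.
\item[(I2)] If $v$ refutes $R$ and $v(X) \ne 1$, then $v(H) \ne 1$.
\item[(I3)] $\voc(H) \subseteq (\voc(L) \cap \overline{\voc(R)}) \cup \voc(X)$.
\end{enumerate}
At the root these are (a), (b) and (c).

\emph{Axioms.} We use Lemma~\ref{lem-local}(i). If both units are in $L$, then
nothing refutes $L$, so $\bot$ meets all three conditions. Likewise $\top$ does
if both are in $R$. Otherwise one unit $P$ is in $L$ and the other unit $Q$ is
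in $R$. Then (I3) holds, since $\voc(H) \subseteq \voc(P) \cup \voc(X)$ and
$\voc(P) = \overline{\voc(Q)}$. In (I1), $v$ refutes $P$. In (I2), $v$ refutes
$Q$ and so does not refute $P$. If $P = (E \seq)$, both conditions follow
because $H = E$ has value $1$ iff $v$ refutes $P$. So let $P = (\seq E)$ and
$H = E \to X$.
\begin{itemize}
\item In (I1) we have $v(E) \ne 1$. If $v$ is two-valued, then $v(E) = 0$. If
  $v(X) \ne 0$, then $v(E) \le \half \le v(X)$. Either way $v(H) = 1$.
\item In (I2) we have $v(E) = 1$, hence $v(H) = v(X) \ne 1$.
\end{itemize}

\emph{Rules.} We use Lemma~\ref{lem-local}(ii), which immediately gives (I3).
Let $P$ be in $L$. In (I1), $v$ refutes the $L$-part of some premise, so some
$H_i$ has value $1$, and so does the disjunction. In (I2), $v$ refutes the
$R$-part of every premise, so no $H_i$ has value $1$, and neither does the
disjunction. Let $P$ be in $R$. In (I1), $v$ refutes the $L$-part of every
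premise, so all $H_i$ have value $1$, and so does the conjunction. In (I2), $v$
refutes the $R$-part of some premise, so some $H_i$ does not have value $1$,
and neither does the conjunction.
\end{proof}

\section{Craig-Lyndon Interpolation for HT}
\label{sec-main}

Two applications of Theorem~\ref{thm-param} yield the main result of \cite{w1}.

\begin{thm}
\label{thm-main}
For all propositional HT formulas $A,B$ with $A \models B$ there is an HT
formula $C$ with
\begin{enumerate}
\item $A \models C$ and $C \models B$, and
\item $\voc(C) \subseteq \voc(A) \cap \voc(B)$.
\end{enumerate}
Such a formula is effectively obtained, as $C = H(H(\bot))$, from any proof of
$A \seq B$ in the system of Sect.~\ref{sec-rules}.
\end{thm}

\begin{proof}
A proof of $A \seq B$ exists by Lemma~\ref{lem-complete}. Take any such proof,
and put $C_0 = H(\bot)$ and $C = H(C_0)$. Claim~2 follows by applying (c) to
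$\bot$ and then to $C_0$. For claim~1 we use Lemma~\ref{lem-total}(ii).

Let $v(A) = 1$. By Lemma~\ref{lem-total}(i), $v^*(A) = 1$. As $v^*$ is
two-valued, (a) with $X = \bot$ gives $v^*(C_0) = 1$, that is, $v(C_0) \ne 0$.
Now (a) with $X = C_0$ gives $v(C) = 1$.

Let $v(C) = 1$. By (b) with $X = C_0$, we have $v(B) = 1$ or $v(C_0) = 1$. In
the second case, (b) with $X = \bot$ gives $v(B) = 1$ as well.
\end{proof}

\begin{exa}
One pass is not enough in general. Let $A = B = p \to q$. Decomposing first $A$
and then $B$ gives a proof with six leaves, and
\[
H(X) = (\lnot p \land \lnot p) \lor ((p \to X) \land (\lnot q \to X))
       \lor (q \land q).
\]
Thus $C_0$ is equivalent to $\lnot p \lor q$. For $v(p) = v(q) = \half$ we have
$v(A) = 1$ but $v(C_0) = \half$, so $A \not\models C_0$. Under this assignment
the middle disjunct of $H(C_0)$ has value $1$.
\end{exa}

The construction also gives a size bound. Let the \emph{size} $|D|$ of a
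formula be its number of occurrences of atoms, constants and connectives.

\begin{prop}
\label{prop-size}
If the formula occurrences in the leaves of the proof tree have total size $N$,
then $|H(H(\bot))| \le 7N^2$.
\end{prop}

\begin{proof}
There are at most $N$ leaves. A leaf of size $s$ contributes a formula of size
at most $s + 1 + |X|$ to $H(X)$, and fewer than $N$ connectives join these
contributions. Hence $|H(X)| \le N(3 + |X|)$. So $|H(\bot)| \le 4N$ and
$|H(H(\bot))| \le N(3 + 4N) \le 7N^2$.
\end{proof}

\section{Conclusion}
\label{sec-conclusion}

Craig-Lyndon interpolants for propositional HT can be read off proofs in Mints'
system with little more effort than in classical logic. One base case of
Maehara's method is changed, and the result is substituted into itself. The
formula $E \to C_0$ does the work that $\nh(E)$ and its later elimination do in
\cite{w1}.

The conclusion of \cite{w1} points to two steps that appear not to be
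polynomially bounded, the normalization of $B$ and the conversion to
conjunctive normal form, and asks whether avoiding them would only shift the
effort into proving. Both steps are absent here, and the input is an ordinary
proof of $A \seq B$. The bound of Proposition~\ref{prop-size} is relative to
that proof, which may itself be exponentially larger than $A$ and $B$.

Mints' system also has quantifier rules, and the constructions of \cite{hw}
apply to first-order programs. We have treated only the propositional case.
Carrying the parameter $X$ through the quantifier rules is a natural next step.

\end{document}
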